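\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\mathsf{V}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\J}{\mathcal{J}}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Empirical priors and the sharp signal threshold for coverage of all linear functionals in a sparse normal mean model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sparse normal mean model, empirical priors give valid credible bounds for every linear functional once the signals are strong enough for consistent selection. How much weaker can the signals be? With $s=n^{\beta+o(1)}$ non-zero means, we show that the sharp boundary at which a posterior can both concentrate at the minimax $\ell_2$ and $\ell_\infty$ rates and cover every linear functional is
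\[ \sqrt{2\log(n/s)}+\tfrac{2}{\pi}\sqrt{\log s}. \]
If false discoveries are forbidden, the first term becomes $\sqrt{2\log n}$, and above this boundary every linear functional can satisfy an oracle Bernstein--von Mises theorem even where consistent selection is impossible. Both boundaries are attained adaptively by a conjugate empirical prior whose center is moved by a vanishing amount. Shrinkage priors need a constant of at least 1 in place of $2/\pi$, and every data-free i.i.d.\ prior needs a constant strictly larger than $2/\pi$.
\end{abstract}

\section{Introduction}
\label{S:intro}

Suppose we observe independent variables
\[ Y_i\sim\nm(\theta_i,1),\quad i=1,\ldots,n, \]
and that the true mean vector $\theta^\star$ is sparse, so that its configuration $S^\star=\{i:\theta_i^\star\neq0\}$ has at most $s$ elements. Throughout, $\log s/\log n\to\beta\in(0,1)$. Many posterior distributions recover $\theta^\star$ at the minimax rate. Among them are those built from the \emph{empirical priors} of \citet{mw2014} and \citet{mmw2017}, which center a conjugate normal slab at the data. Much is also known about the coverage of credible balls; see \citet{pas2017}, \citet{bn2020}, and \citet{cs2020}.

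\citet{mn2020} turned to credible bounds for a linear functional $x^\top\theta$. They proved that their posterior covers every such functional whenever it is selection consistent, and that somewhat weaker signals suffice for a single coordinate. The Bernstein--von Mises theory of \citet{csv2015} also reaches the oracle posterior through selection consistency. This route cannot go below the exact recovery boundary, which is $\sqrt{2\log n}+\sqrt{2\log s}$ to first order \citep{bnst2018}. On the other hand, the oracle's squared-error risk is already attainable just above $\sqrt{2\log(n/s)}$ \citep{ndaoud2019,wakayama2026}. So how strong must the signals be for one posterior to cover \emph{all} linear functionals? And does the freedom to center the prior with the data help?

The flat prior covers everything, so the question only makes sense for posteriors that exploit sparsity. We require near-optimal $\ell_\infty$ concentration and allow a squared error of about $s^\kappa$, $\kappa\in[0,1]$, on the null coordinates. The case $\kappa=1$ corresponds to the minimax $\ell_2$ rate, and $\kappa=0$ includes the posteriors that make no false discoveries. All of our answers are of the form
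\begin{equation}
\label{eq:mu}
\mu_n(c)=\sqrt{2\log(n/s^\kappa)}+c\sqrt{\log s}.
\end{equation}
Exact recovery corresponds to $\kappa=0$ and $c=\sqrt2$.

First, we construct an empirical prior, with a slightly corrected center, that covers every linear functional when $c>2/\pi$ (Theorem~\ref{thm:cover}). It requires neither knowledge of $s$ nor a blow-up factor, and for $\kappa=0$ its credible bounds agree asymptotically with those of the oracle who knows $S^\star$ (Theorem~\ref{thm:bvm}). Second, when $c<2/\pi$, every data-dependent distribution with this concentration has a functional whose coverage tends to zero (Theorem~\ref{thm:lower}). Third, the standard alternatives cannot reach the boundary. The uncorrected empirical prior, the horseshoe, and the usual spike-and-slab priors all need $c\geq1$ (Theorem~\ref{thm:shrink}), and any data-free i.i.d.\ prior, even one tailored to $s$ and $c$, needs $c\geq c_0$ for an absolute constant $c_0>2/\pi$ (Theorem~\ref{thm:iid}).

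Minimax theory for sparse linear functionals \citep{cct2017,xh2025} lets the procedure depend on $x$, as do the data-dependent prior corrections of \citet{rv2020} in semiparametric problems. Here one distribution must serve all $x$. That sparse estimators are necessarily biased was quantified by \citet{dsh2023}; our problem is how quickly the bias can decay beyond the selection threshold. Compensating for unseen items with a signed weighting of the seen ones goes back to \citet{gt1956}, and the duality between such estimators and signed measures is developed by \citet{pw2019}. The analytic tools come from prediction theory, namely the spectral factorization of \citet{wiener1949} and the angle between past and future of \citet{hs1960}.

\section{An empirical prior with a corrected center}
\label{S:model}

\subsection{Prior and posterior construction}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\phi_v$ be the $\nm(0,v)$ density. The constant $C$ may change from line to line.

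Fix $\kappa\in[0,1]$ and $\alpha,\eta\in(0,1)$, and put $\tau=1-\alpha$. Let $\J$ be the set of powers of two in $[1,n/\log n]$. For a guess $j\in\J$ of the sparsity, the prior includes each index in the configuration $S$ independently with probability $w_j=j^\kappa/(n\log n)$. It sets $\theta_i=0$ off $S$ and takes, independently,
\[ (\theta_i\mid S)\sim\nm\bigl(Y_i+\tau^{-1}d_j(Y_i),\,\tau^{-1}\bigr),\quad i\in S, \]
for a function $d_j$ chosen below. With $d_j=0$ this is the construction of \citet{mn2020} with a binomial prior on $|S|$; see also \citet{martin2021}. As they do, we multiply the prior by the likelihood to the power $\alpha$. A draw from the resulting posterior $\Pi_j$ is
\begin{equation}
\label{eq:draw}
\theta_i=B_i\{Y_i+d_j(Y_i)+Z_i\}.
\end{equation}
Given $Y$, all the $B_i$ and $Z_i$ are independent, $Z_i\sim\nm(0,1)$, and $B_i$ is Bernoulli with mean $p_j(Y_i,d_j(Y_i))$, where
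\begin{equation}
\label{eq:odds}
\frac{p_j(y,d)}{1-p_j(y,d)}=\exp\Bigl\{\frac\alpha2\Bigl(y^2-\lambda_j^2-\frac{d^2}{\tau}\Bigr)\Bigr\},\qquad \lambda_j^2=\frac2\alpha\log\frac{1-w_j}{w_j\sqrt\tau}.
\end{equation}
Uniformly in $j$, we have $\lambda_j\to\infty$ and $\lambda_j=O(\sqrt{\log n})$, and therefore
\begin{equation}
\label{eq:tail}
\sup_{|y|\geq\lambda_j+1,\ |d|\leq1}(1+y^2)\{1-p_j(y,d)\}\to0.
\end{equation}

To see what $d_j$ should do, consider the sum of the non-zero means. Its posterior standard deviation is about $\sqrt s$, so the bias of each coordinate must be $o(s^{-1/2})$. A signal of size $u$ falls below the threshold with probability about $\Phi(\lambda_j-u)$, which suggests that $u$ must exceed $\lambda_j+\sqrt{\log s}$. However, the retained signals can compensate on average for the lost ones, and they can do so for all $u$ in a half-line at once. The next lemma, proved in Appendix~\ref{A:correct}, says by how much.

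\begin{lemma}
\label{lem:correct}
For every $\eta>0$ there is a constant $C$ with the following property. Let $b>0$ and $\omega\geq C$, let $k$ be an odd Lipschitz function vanishing outside $[-b,b]$, and put $\|k\|_*=\|k\|_2+\|k'\|_2$. Then there is an odd continuous function $g$, vanishing on $[-b,b]$, such that $\|g\|_\infty\leq C\omega^{-2}\|k\|_*$ and
\[ |(k-g)*\phi(u)|\leq Ce^{-\omega^2/2}\|k\|_*\quad\text{whenever }|u|\geq b+(2/\pi+\eta)\omega. \]
\end{lemma}

Apply the lemma with
\[ b=\lambda_j+2,\qquad \omega_j^2=\log j+\eta^2\log n,\qquad k_j(y)=y\{1-p_j(y,0)\}\chi_j(y), \]
where $\chi_j$ is 1 for $|y|\leq\lambda_j+1$, is 0 for $|y|\geq\lambda_j+2$, and is linear in between. On $[-b,b]$, the $y$-derivative of $p_j(y,0)$ is bounded by $b$ and has $L^1$ norm at most 2. Hence $\|k_j\|_*=O(\lambda_j^{3/2})$, and the function $g_j$ from the lemma satisfies $\|g_j\|_\infty=O\{(\log n)^{-1/4}\}$. We define $d_j(y)$ by prescribing the posterior mean:
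\begin{equation}
\label{eq:mean}
p_j(y,d_j(y))\,\{y+d_j(y)\}=y-k_j(y)+g_j(y).
\end{equation}
For $|y|\leq\lambda_j+1$ we take the solution $d_j(y)=0$. For larger $|y|$, \eqref{eq:tail} shows that $d\mapsto p_j(y,d)(y+d)$ has derivative $1+o(1)$ on $[-1,1]$, and that its value at zero is within $o(1)$ of the right-hand side. So, for large $n$, there is a unique solution in $[-1,1]$. The function $d_j$ is odd, and $\max_j\|d_j\|_\infty\to0$.

Finally, let $\hat s$ be the largest $j\in\J$ such that at least $j$ of the $|Y_i|$ exceed $\sqrt{2\log(n/j)}$, with $\hat s=1$ if there is none. This is a dyadic version of the false discovery rate rule of \citet{abdj2006}. The \emph{corrected posterior} is $\Pi_{\hat s}$.

\subsection{Posterior computation}

The functions $g_j$ come from minimum-norm solutions of linear equations that do not involve the data, and only $O(\log n)$ of them are needed. Given these, one sorts the data to find $\hat s$, solves the scalar equation \eqref{eq:mean} at each large observation, and samples independently from \eqref{eq:draw}.

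\subsection{Asymptotic concentration properties}

The correction does not harm concentration, and no signal strength is needed for this. From now on, $\prob$ and $\E$ refer to the joint law of the data and a posterior draw.

\begin{theorem}
\label{thm:rate}
There is a constant $M$ such that
\[ \sup_{|S^\star|\leq s}\E_{\theta^\star}\Pi_{\hat s}\bigl(\|\theta-\theta^\star\|_\infty^2>M\log n\ \text{ or }\ |S\setminus S^\star|\geq s^\kappa\bigr)\to0. \]
In particular, the squared $\ell_2$ error is at most $2Ms\log n$, which is of the minimax order $s\log(n/s)$, and for $\kappa=0$ there are no false discoveries, with probability tending to 1.
\end{theorem}

\begin{proof}
If $\hat s=j\geq2s$, then at least $j/2$ null observations exceed $\sqrt{2\log(n/j)}$ in magnitude. The number that do is binomial with mean at most $j/\sqrt{\log\log n}$, so this has probability at most $(2e/\sqrt{\log\log n})^{j/2}$. Summing over $j$ gives $\prob(\hat s<2s)\to1$.

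By \eqref{eq:odds}, $p_j(y,d)\leq2w_je^{\alpha y^2/2}$, and $\E e^{\alpha Y_i^2/2}=\tau^{-1/2}$ for $i\notin S^\star$. Hence
\[ \E\bigl(|S\setminus S^\star|\,1\{\hat s<2s\}\bigr)=O(s^\kappa/\log n), \]
and Markov's inequality controls $|S\setminus S^\star|$. Next, with probability tending to 1, all the $|Y_i-\theta_i^\star|$ and $|Z_i|$ are below $2\sqrt{\log n}$. Also, $1-p_j(y,d_j(y))\leq n^{-2}$ for all $j$ when $|y|\geq C\sqrt{\log n}$, so with probability tending to 1 no such observation has $B_i=0$. The $\ell_\infty$ bound now follows from \eqref{eq:draw}.
\end{proof}

\section{Uncertainty quantification}
\label{S:coverage}

We work over the classes
\[ \Theta(s,\mu)=\{\theta^\star:\ s/2\leq|S^\star|\leq s,\ |\theta_i^\star|\geq\mu\text{ for all }i\in S^\star\}. \]
For the positive results, fix any $\epsilon>0$ and assume that
\begin{equation}
\label{eq:betamin}
\mu\geq\mu_n(2/\pi)+\epsilon\sqrt{\log n}\qquad\text{and}\qquad\sqrt2\,(\alpha^{-1/2}-1)+3\eta<\epsilon.
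\end{equation}
Thus the tuning constants depend on $\epsilon$ only. The first condition holds for $\mu=\mu_n(c)$, with any $c>2/\pi$, if $\epsilon$ is small enough.

\subsection{A Bernstein--von Mises phenomenon without selection}

We begin with the contribution of the non-zero means.

\begin{lemma}
\label{lem:signal}
Under \eqref{eq:betamin}, the following hold uniformly over $\theta^\star\in\Theta(s,\mu)$. With probability tending to 1, $\hat s$ is one of the at most four elements of $\J\cap(s/8,2s)$. For each such $j$, a draw from $\Pi_j$ satisfies
\[ \sup_{\|x_{S^\star}\|=1}\E\Bigl\{\sum_{i\in S^\star}x_i(\theta_i-Y_i-Z_i)\Bigr\}^2\to0. \]
\end{lemma}

\begin{proof}
We have seen that $\hat s<2s$. For the element $j$ of $\J\cap(s/8,s/4]$, we have $\mu-\sqrt{2\log(n/j)}\to\infty$. So, with probability tending to 1, at least half of the signals pass this threshold, and then $\hat s\geq j$.

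Now fix $j\in\J\cap(s/8,2s)$. Since
\[ \lambda_j=\alpha^{-1/2}\sqrt{2\log(n/s^\kappa)}+o(1),\qquad\omega_j\leq\sqrt{\log s}+\eta\sqrt{\log n}+o(1), \]
condition \eqref{eq:betamin} gives $\mu\geq\lambda_j+2+(2/\pi+\eta)\omega_j$ for large $n$. The variables $R_i=\theta_i-Y_i-Z_i$ are independent. For $i\in S^\star$, \eqref{eq:mean} and Lemma~\ref{lem:correct} give
\[ |\E R_i|=|(k_j-g_j)*\phi(\theta_i^\star)|\leq C(\log n)^{3/4}j^{-1/2}n^{-\eta^2/2}=o(s^{-1/2}). \]
Moreover,
\[ \E R_i^2\leq\|d_j\|_\infty^2+\E\bigl[(1+Y_i^2)\{1-p_j(Y_i,d_j(Y_i))\}\bigr]=o(1), \]
by \eqref{eq:tail} and because $\prob(|Y_i|\leq\lambda_j+1)$ is bounded by a negative power of $n$. The expectation in the lemma is at most $\max_i\E R_i^2+s\max_i(\E R_i)^2$, with maxima over $S^\star$, and this vanishes.
\end{proof}

\begin{theorem}
\label{thm:bvm}
Let $\kappa=0$ and assume \eqref{eq:betamin}. Let $\Pi_{\hat s}^x$ be the posterior law of $x^\top\theta$, and let $d_{\rm K}$ be the Kolmogorov distance. Then
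\[ \sup_{\theta^\star\in\Theta(s,\mu)}\ \sup_{x\in\RR^n}\ \E_{\theta^\star}\,d_{\rm K}\bigl(\Pi_{\hat s}^x,\ \nm(x_{S^\star}^\top Y_{S^\star},\|x_{S^\star}\|^2)\bigr)\to0. \]
\end{theorem}

\begin{proof}
It suffices to treat each of the values of $j$ in Lemma~\ref{lem:signal}. If $x_{S^\star}\neq0$, rescale so that $\|x_{S^\star}\|=1$ and write
\begin{equation}
\label{eq:decomp}
x^\top(\theta-\theta^\star)=X+Z+W+R,
\end{equation}
where
\[ X=\sum_{i\in S^\star}x_i(Y_i-\theta_i^\star),\qquad Z=\sum_{i\in S^\star}x_iZ_i,\qquad W=\sum_{i\notin S^\star}x_i\theta_i. \]
Here $X$ and $Z$ are standard normal, $X,Z,W$ are independent, and $\E R^2\to0$ by Lemma~\ref{lem:signal}. For any $\delta>0$, the Kolmogorov distance is at most $\delta+\Pi_j(|R|>\delta)+\Pi_j(W\neq0)$. If $x_{S^\star}=0$, it is at most $\Pi_j(W\neq0)$. Since $\prob(W\neq0)\leq2nw_j\tau^{-1/2}\to0$, the claim follows.
\end{proof}

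For $\mu=\mu_n(c)$ with $2/\pi<c<\sqrt2$, exact recovery is impossible, so no posterior is uniformly close to the oracle's in total variation on $\RR^n$. Theorem~\ref{thm:bvm} says that each one-dimensional projection can be close nonetheless.

\subsection{Coverage above the boundary}

For any data-dependent distribution $\Pi^n$, the upper credible bound for $x^\top\theta$ is
\[ t_\gamma(x)=\inf\{t:\Pi^n(x^\top\theta\leq t)\geq1-\gamma\},\qquad\gamma\in(0,\tfrac12). \]
Lower bounds are obtained by replacing $x$ with $-x$. Define the worst-case coverage
\[ \mathsf{cover}_\gamma(\Pi^n,\mu)=\inf_{\theta^\star\in\Theta(s,\mu)}\ \inf_{x\in\RR^n}\ \prob_{\theta^\star}\{t_\gamma(x)\geq x^\top\theta^\star\}. \]
When $\kappa>0$, the term $W$ in \eqref{eq:decomp} does not vanish, and it need not be approximately normal. Its posterior law is, however, almost free of the data.

\begin{lemma}
\label{lem:null}
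Uniformly in $j$, $S^\star$, $x$, and $z\in\RR$, we have $\E\,|\Pi_j(W<z)-\prob(W<z)|\to0$.
\end{lemma}

\begin{proof}
Write $p(y)=p_j(y,d_j(y))$, $V_i=\theta_i1\{|Y_i|\leq\lambda_j/2\}$, and $W'=\sum_{i\notin S^\star}x_iV_i$. Condition on $A=\{i\notin S^\star:B_i=1\}$. The $Y_i$, $i\in A$, are then i.i.d.\ with a symmetric density proportional to $p\phi$, which is bounded by $Ce^{-\tau y^2/2}$ by \eqref{eq:odds}. Since $d_j$ is odd, the summands of $W-W'$ are centered, and
\[ \E\{(W-W')^2\mid A\}=o(1)\,\|x_A\|^2. \]
If $x_A=0$, then $W=W'$. Otherwise, the $Z_i$ give $W$ a conditional density bounded by $1/\|x_A\|$. So the indicators of $W<z$ and $W'<z$ agree with probability tending to 1, uniformly, and it suffices to prove the claim for $W'$.

Let $\bar p=\sup_{|y|\leq\lambda_j/2}p(y)$, which tends to 0. For any square-integrable $F$ with $F(0)=0$, the Cauchy--Schwarz inequality gives $\E\{F(V_i)\mid Y_i\}^2\leq\bar p\,\E\{F(V_i)^2\mid Y_i\}$. Writing $\var$ for variance, it follows that
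\[ \var\,\E\{F(V_i)\mid Y_i\}\leq\bar p\,\var F(V_i), \]
and adding a constant removes the restriction on $F(0)$. That is, the maximal correlation of $V_i$ and $Y_i$ is at most $\bar p^{1/2}$. For independent pairs $(V_i,Y_i)$, the maximal correlation between the vectors $(V_i)$ and $(Y_i)$ is the largest of the individual ones \citep{wits1975}. Hence $\var\,\Pi_j(W'<z)\leq\bar p$.
\end{proof}

\begin{theorem}
\label{thm:cover}
For every $\kappa\in[0,1]$ and $\gamma\in(0,\frac12)$, condition \eqref{eq:betamin} implies
\[ \liminf_{n\to\infty}\mathsf{cover}_\gamma(\Pi_{\hat s},\mu)\geq1-\gamma. \]
\end{theorem}

\begin{proof}
Fix $j$ as in Lemma~\ref{lem:signal} and suppose that $\|x_{S^\star}\|=1$. In \eqref{eq:decomp}, $X+Z+W$ has a density bounded by 1, so $R$ changes its sign with probability $o(1)$. Since $(X,Z)$ is independent of the null coordinates, Lemma~\ref{lem:null} gives
\[ \Pi_j(x^\top\theta<x^\top\theta^\star)=H(-X)+o_\prob(1), \]
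where $H$ is the distribution function of $Z+W$ under $\prob$. Under $\prob$, the variable $W$ is symmetric, so for $u\geq0$,
\[ H(u)=\tfrac12\E\{\Phi(u-W)+\Phi(u+W)\}\leq\Phi(u). \]
Therefore, uniformly in $x$ and $\theta^\star$,
\[ \Pi_j(x^\top\theta<x^\top\theta^\star)\leq\Phi(\max\{-X,0\})+o_\prob(1). \]
If $x_{S^\star}=0$, the same bound holds with $X=0$, by Lemma~\ref{lem:null} and symmetry. The leading term does not depend on $j$, so the bound also holds for $\Pi_{\hat s}$. Non-coverage forces the left-hand side to be at least $1-\gamma>\frac12$, which has probability at most $\gamma+o(1)$.
\end{proof}

\subsection{Failure of coverage below the boundary}
\label{SS:lower}

Now let $\Pi^n$ be an arbitrary data-dependent distribution, which may use $s$ and $\mu$. Call it \emph{$\kappa$-concentrated} on $\Theta(s,\mu)$ if, for some $L=L_n=n^{o(1)}$,
\begin{equation}
\label{eq:conc}
\sup_{\theta^\star\in\Theta(s,\mu)}\E_{\theta^\star}\Pi^n\bigl(\|\theta-\theta^\star\|_\infty>L\ \text{ or }\ \|\theta_{S^{\star c}}\|^2>Ls^\kappa\bigr)\to0.
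\end{equation}
We may and do assume that $L\geq\log n$. For $\kappa=1$, this asks for the minimax $\ell_2$ and $\ell_\infty$ rates up to factors $n^{o(1)}$. The corrected posterior satisfies \eqref{eq:conc} by Theorem~\ref{thm:rate}. From here on, write
\[ a=\sqrt{2\log(n/s^\kappa)},\qquad\omega=\sqrt{\log s}, \]
so that $\mu_n(c)=a+c\omega$. Both $a$ and $\omega$ are of order $\sqrt{\log n}$.

We find a badly covered functional by drawing it at random, together with the truth. Let $\nu$ be a finite signed measure on $[\mu,\infty)$, $\mu>0$, with total variation $\|\nu\|>0$, and put $w=3s/(4n)$. Draw i.i.d.\ pairs $(\theta_i^\star,x_i)$ as follows. With probability $1-w$ the pair is $(0,0)$. Otherwise, $\theta_i^\star\sim|\nu|/\|\nu\|$ and $x_i$ is the sign of $\nu$ at $\theta_i^\star$. Then draw $Y$ from the model and $\theta$ from $\Pi^n$. Since $\theta^\star\in\Theta(s,\mu)$ with probability tending to 1, averaging shows that
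\begin{equation}
\label{eq:criterion}
\prob\{x^\top(\theta^\star-\theta)\geq1\}\to1\quad\Longrightarrow\quad\mathsf{cover}_\gamma(\Pi^n,\mu)\to0\ \text{ for every }\gamma.
\end{equation}
Let $\bar\phi$ be the marginal density of $Y_i$, and set
\[ f=\nu*\phi,\qquad N=\frac{nw}{\|\nu\|},\qquad r(y)=\E(x_i\mid Y_i=y)=\frac{Nf(y)}{n\bar\phi(y)}. \]
Note that $n\E\,r(Y_i)^2\leq n\E x_i^2\leq s$.

\begin{lemma}
\label{lem:random}
Assume \eqref{eq:conc}. Fix $\zeta>0$ with $\zeta\omega\leq a/4$ for large $n$, and put $a'=a-\zeta\omega$ and $I=[-a',a']$. For some $\rho>0$,
\[ x^\top(\theta^\star-\theta)=N\int_Iyf(y)\,dy+T+O_\prob\bigl(L\sqrt s+n^{-\rho}N\|f1_I\|_2\bigr), \]
where $T=\sum_{i:Y_i\notin I}r(Y_i)(Y_i-\theta_i)$.
\end{lemma}

\begin{proof}
Given $(Y,\theta)$, the pairs $(\theta_i^\star,x_i)$ are independent, with the same laws as given $Y_i$ alone. The event $\mathcal E=\{\|Y-\theta\|_\infty\leq2L\}$ is determined by $(Y,\theta)$ and has probability tending to 1. Write
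\begin{align*}
x^\top(\theta^\star-\theta)-T&=\sum_ix_i(\theta_i^\star-Y_i)+\sum_i\{x_i-r(Y_i)\}(Y_i-\theta_i)\\
&\qquad+\sum_{Y_i\in I}r(Y_i)Y_i-\sum_{Y_i\in I}r(Y_i)\theta_i.
\end{align*}
The first sum has second moment at most $s$. By conditional independence, the second has second moment at most $4L^2s$ on $\mathcal E$. The third has mean $N\int_Iyf$ and variance at most $a^2s$.

For the fourth, let $\ell(y)=(1-w)\phi(y)/\bar\phi(y)$ be the conditional probability that $\theta_i^\star=0$. Given $(Y,\theta)$, the variable $Q=\sum_{Y_i\in I}\theta_i^21\{\theta_i^\star=0\}$ has mean $\bar Q=\sum_{Y_i\in I}\ell(Y_i)\theta_i^2$ and, on $\mathcal E$, variance at most $9L^2\bar Q$. So, on $\mathcal E\cap\{\bar Q>L^3s^\kappa\}$, we have $Q>\bar Q/2$ with conditional probability at least $1-36/L$. But $Q\leq Ls^\kappa$ with probability tending to 1 by \eqref{eq:conc}, and hence $\prob(\bar Q\leq L^3s^\kappa)\to1$. Also,
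\[ \E\sum_{Y_i\in I}\frac{r(Y_i)^2}{\ell(Y_i)}=\frac{N^2}{n(1-w)}\int_I\frac{f^2}{\phi}\leq\frac{CN^2e^{a'^2/2}}{n}\|f1_I\|_2^2. \]
Since $s^\kappa/n=e^{-a^2/2}$, the Cauchy--Schwarz inequality bounds the fourth sum by
\[ O_\prob\bigl(L^{3/2}e^{-(a^2-a'^2)/4}N\|f1_I\|_2\bigr). \]
Finally, $a^2-a'^2\geq\zeta\omega a$, which is of order $\log n$.
\end{proof}

We therefore want a measure $\nu$, with $\|\nu\|\ll\sqrt s$, whose Gaussian smoothing looks like a probability density located far to the left of the support of $\nu$. Call a quantity \emph{exponentially small} if it is at most $e^{-\rho\omega^2}$ for some $\rho>0$ and all large $\omega$. The next lemma is proved in Appendix~\ref{A:dual}. Its second case is needed only in Section~\ref{S:compare}.

\begin{lemma}
\label{lem:dual}
Consider either of the following cases:
\begin{enumerate}
\item $D$ is any number in $(0,2/\pi)$, and $\mathcal R=\RR$;
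\item $D=c_0$, a certain absolute constant larger than $2/\pi$, and $\mathcal R=(-\infty,4\omega]$.
\end{enumerate}
There are a constant $v>0$ and signed measures $\nu=\nu_\omega$ on $[0,\infty)$ such that $e^{-\omega^2/2}\|\nu\|$ is exponentially small and $f=\nu*\phi$ has these properties as $\omega\to\infty$:
\begin{gather*}
\sup_{\mathcal R}|f|=O(1),\qquad\int_{\mathcal R}|f(y)-\phi_v(y+D\omega)|\,dy\to0,\\
\int_{\mathcal R}|f(y)|\,1\{|y+D\omega|\geq\zeta\omega\}\,dy\ \text{ is exponentially small for every }\zeta>0.
\end{gather*}
In the second case, also $\|f\|_1\leq e^{\omega^2/2000}$ for large $\omega$.
\end{lemma}

\begin{theorem}
\label{thm:lower}
Let $0<c<2/\pi$ and $\mu=\mu_n(c)$. If $\Pi^n$ is $\kappa$-concentrated on $\Theta(s,\mu)$, then $\mathsf{cover}_\gamma(\Pi^n,\mu)\to0$ for every $\gamma$.
\end{theorem}

\begin{proof}
Choose $D\in(c,2/\pi)$, and $\zeta>0$ so small that $D-2\zeta\geq c$ and $\zeta\omega\leq a/4$. Translate the measure in the first case of Lemma~\ref{lem:dual} by $a+(D-2\zeta)\omega\geq\mu$. The approximating normal density is now centered at $a-2\zeta\omega\geq a/2$, and $I$ contains all points within $\zeta\omega$ of this center. Thus $\int_Iyf\geq a/3$ for large $n$, and $\|f1_I\|_2=O(1)$. Since $\sqrt s/N=\frac43e^{-\omega^2/2}\|\nu\|$ is exponentially small, Lemma~\ref{lem:random} gives
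\begin{equation}
\label{eq:shift}
x^\top(\theta^\star-\theta)\geq Na/3+T-o_\prob(N).
\end{equation}
Moreover, $\E(|T|1_{\mathcal E})\leq2LN\int_{I^c}|f|=o(N)$. Now apply \eqref{eq:criterion}.
\end{proof}

The offending functional is a signed sum of the non-zero means, and the posterior misses it by a power of $n$ times the oracle standard error. No restriction on the length of the credible intervals was imposed beyond \eqref{eq:conc}.

\section{Comparison with other priors}
\label{S:compare}

\subsection{Shrinkage priors and the uncorrected empirical prior}

Say that $\Pi^n$ is of \emph{shrinkage type} if it is a data-dependent mixture of product distributions, under each of which $\theta_i$ has mean at most $|Y_i|$ in magnitude and variance at most a fixed constant. The posterior of \citet{mn2020} is of this type, whatever the prior on $S$. So is the posterior from any scale mixture of centered normal priors with diagonal covariance, with hierarchical or plug-in hyperparameters, as one sees by conditioning on the scales. This includes the horseshoe and spike-and-slab priors with Laplace or Cauchy slabs.

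\begin{theorem}
\label{thm:shrink}
For $\Pi^n$ of shrinkage type, Theorem~\ref{thm:lower} holds for all $0<c<1$.
\end{theorem}

\begin{proof}
Let $\nu$ be the unit point mass at $\mu$, and take $\zeta$ in Lemma~\ref{lem:random} with $c+\zeta<1$. Put
\[ P_0=\Phi(a'-\mu)=s^{-(c+\zeta)^2/2+o(1)}. \]
Then $\int_Iyf=\{1+o(1)\}a'P_0$ and $\|f1_I\|_2\leq n^{o(1)}P_0$, while $NP_0$ exceeds $\sqrt s$ by a power of $n$. So the remainder in the lemma is $o_\prob(NP_0)$.

Here $r\geq0$. The terms of $T$ with $Y_i<-a'$ have, on $\mathcal E$, total expected magnitude at most $2LN\Phi(-a'-\mu)=o(NP_0)$. Given $Y$ and the mixture component, the terms with $Y_i>a'$ are independent, with non-negative means and total variance at most $C\sum_ir(Y_i)^2=O_\prob(s)$. Hence $T\geq-o_\prob(NP_0)$, and \eqref{eq:criterion} applies.
\end{proof}

\begin{remark}
For $\kappa=0$, the uncorrected empirical prior attains the constant 1. If $1+\eta^2<2\alpha$, then $\omega_j\leq\alpha\lambda_j$, and \eqref{eq:odds} gives $|y|\{1-p_j(y,0)\}\leq C\lambda_je^{-\omega_j(y-\lambda_j)}$ for all $y$. Taking expectations and using symmetry, the bias is at most $C\lambda_je^{-\omega_j^2/2}$ when $|\theta_i^\star|\geq\lambda_j+\omega_j$. With this bound in Lemma~\ref{lem:signal}, Theorems~\ref{thm:rate}--\ref{thm:cover} hold for $d_j=0$, with $\mu_n(1)$ in place of $\mu_n(2/\pi)$. So the three constants $\sqrt2$, $1$, and $2/\pi$ are sharp for selection, for uncorrected centering, and for optimal centering, respectively.
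\end{remark}

\subsection{Data-free i.i.d.\ priors}

A prior with an oscillating density need not shrink, so it might imitate our correction. To rule this out, consider all posteriors of the form
\begin{equation}
\label{eq:iid}
\Pi^n=\bigotimes_{i=1}^n\Pi(\cdot\mid Y_i),\qquad\Pi(du\mid y)\propto e^{-\alpha(y-u)^2/2}\,G_n(du).
\end{equation}
Here $\alpha\in(0,1]$ is fixed, and $G_n$ is any non-random measure, possibly improper, for which the posterior exists for all $y$. The obstacle is a local, quantitative form of the classical incompatibility between being Bayes and being unbiased \citep{bg1954}. It is proved in Appendix~\ref{A:rigid}.

\begin{lemma}
\label{lem:rigid}
Let $m=G*\phi$ for a positive measure $G=G_\omega$, and let $h=m'/m$. Suppose that, as $\omega\to\infty$,
\[ \sup_{\RR}|h|\leq e^{o(\omega^2)}\qquad\text{and}\qquad\sup_{[0,\infty)}|h*\phi|\leq e^{-\omega^2/2+o(\omega^2)}. \]
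Then $|h|\leq e^{-\omega^2/1500}$ on $[4\omega,\infty)$ for all large $\omega$.
\end{lemma}

\begin{theorem}
\label{thm:iid}
For $\Pi^n$ of the form \eqref{eq:iid}, Theorem~\ref{thm:lower} holds for all $0<c<c_0$, where $c_0>2/\pi$ is the absolute constant in Lemma~\ref{lem:dual}.
\end{theorem}

\begin{proof}
The function $m=G_n*\phi_{1/\alpha}$ has the form $G*\phi$, and the posterior mean is $y+h(y)/\alpha$ with $h=m'/m$. We first show that
\begin{equation}
\label{eq:moment}
\sup_y\int(u-y)^2\,\Pi(du\mid y)\leq CL^2,\quad\text{and hence}\quad\sup|h|\leq CL.
\end{equation}
Given $y$, choose $u_0\in[y+2,y+2+2\mu]$ with $|u_0|\geq\mu$. By \eqref{eq:conc} with $\theta_1^\star=u_0$, there is a $y_0$ within 1 of $u_0$ such that $\Pi((u_0+L,\infty)\mid y_0)\leq\frac12$. The law $\Pi(\cdot\mid y)$ is the tilt of $\Pi(\cdot\mid y_0)$ by $e^{-\alpha(y_0-y)u}$, and $y_0-y\geq1$. Thus $\Pi((u_0+L+z,\infty)\mid y)\leq e^{-\alpha z}$ for $z\geq0$. The lower tail is treated in the same way, and \eqref{eq:moment} follows since $\mu\leq L$.

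By passing to subsequences, we may consider two cases separately. Suppose first that $|h*\phi(u)|>L^2s^{-1/2}$ for some $u=u_n\geq\mu$. Let $\theta^\star$ have $s$ non-zero entries, all equal to $u$, and let $x$ be the indicator of $S^\star$ with the appropriate sign. Then $x^\top(\theta^\star-\theta)$ has mean at least $L^2\sqrt s$ and variance $O(L^2s)$, so the coverage tends to zero.

Suppose instead that $|h*\phi|\leq L^2s^{-1/2}$ on $[\mu,\infty)$. After a translation, Lemma~\ref{lem:rigid} gives $|h|\leq e^{-\omega^2/1500}$ on $[\mu+4\omega,\infty)$. Repeat the proof of Theorem~\ref{thm:lower} with the second case of Lemma~\ref{lem:dual}, translating by $\mu'=a+(c_0-2\zeta)\omega\geq\mu$, to obtain \eqref{eq:shift}. Now $T$ is a sum of $n$ i.i.d.\ terms. By \eqref{eq:moment}, its variance is $O(L^2s)=o(N^2)$, and
\[ \frac{\alpha|\E T|}{N}=\Bigl|\int_{I^c}fh\Bigr|\leq CL\int_{I^c\cap(-\infty,\mu'+4\omega]}|f|+e^{-\omega^2/1500}\|f\|_1\to0. \]
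So $T=o_\prob(N)$, and \eqref{eq:criterion} applies.
\end{proof}

When $s$ is known, we may replace $\hat s$ by a fixed $j\in\J\cap(s/8,2s)$. The corrected prior then differs from an i.i.d.\ prior only in that the $i$th slab is centered using $Y_i$. By Theorems~\ref{thm:cover} and~\ref{thm:iid}, for $2/\pi<c<c_0$ this use of the data achieves a combination of concentration and coverage that no data-free i.i.d.\ prior can.

\section{Conclusion}
\label{S:discuss}

Coverage of all linear functionals has its own phase transition, which lies strictly between those for oracle estimation and for exact recovery. For $s=\sqrt n$, in units of $\sqrt{\log n}$, exact recovery needs signals of size $2.41$. Oracle credible bounds without false discoveries need $1.86$, and valid bounds with minimax concentration need $1.45$. The last two values are reached by a conjugate posterior whose only new ingredient, beyond a plug-in sparsity level, is a small change in the prior center.

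Some questions remain open. We have not determined the best constant for i.i.d.\ priors, and the gap $c_0-2/\pi$ given by our proof is very small. Hierarchical priors that are not of shrinkage type are covered only by Theorem~\ref{thm:lower}. The lower bounds use the $\ell_\infty$ part of \eqref{eq:conc}, and the constant may change if polynomially large errors in individual coordinates are tolerated. Finally, the results are asymptotic, with remainders that decay logarithmically, and we have not studied the correction numerically.

\appendix

\section{Proof of Lemma~\ref{lem:correct}}
\label{A:correct}

Our Fourier convention is $\hat f(\xi)=\int e^{i\xi y}f(y)\,dy$, and unmarked norms in this appendix are $L^2$ norms. Put $\delta=\eta/3$. Let $q$ be smooth, concave, and non-decreasing on $[0,\infty)$, equal to the identity on $[0,1]$, and constant on $[(1+\delta)^2,\infty)$. The even function $Q(\xi)=q(\xi^2)/2$ differs from a constant by a smooth, compactly supported function. So there is a real, rapidly decreasing $\Lambda$ with
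\[ Q(\xi)=\int_0^\infty(1-\cos\xi u)\Lambda(u)\,du.\qquad\text{Define}\quad\tilde Q(\xi)=\int_0^\infty\sin(\xi u)\Lambda(u)\,du. \]
Then $\tilde Q''$ is bounded. Concavity and subadditivity of $q$ give
\[ Q(\xi+t)+Q(\xi-t)\leq q(\xi^2+t^2)\leq2Q(\xi)+q(t^2). \]
Using $\int_0^\infty2(1-\cos tu)t^{-2}\,dt=\pi u$, we obtain
\begin{equation}
\label{eq:delay}
\tilde Q'(\xi)=\frac1\pi\int_0^\infty\frac{Q(\xi+t)+Q(\xi-t)-2Q(\xi)}{t^2}\,dt\leq\frac1\pi\int_0^\infty\frac{q(t^2)}{t^2}\,dt\leq\frac2\pi(1+\delta).
\end{equation}

Let $K$ be the Fourier multiplier with symbol $\exp\{-\omega^2Q(\xi/\omega)\}$. It is real and self-adjoint, and it differs from convolution with $\phi$ by at most $e^{-\omega^2/2}$ in operator norm. Its symbol factors as
\[ \exp\Bigl\{\omega^2\int_0^\infty(e^{i\xi u/\omega}-1)\Lambda(u)\,du\Bigr\}\cdot e^{i\Psi(\xi)},\qquad\Psi(\xi)=-\omega^2\tilde Q(\xi/\omega). \]
The first factor is the transform of a finite signed measure on $[0,\infty)$. Put $R=b+1+(2/\pi+2\delta)\omega$. If $v_+\in L^2$ is supported in $[R,\infty)$ and $f_+=Kv_+$, it follows that $\hat f_+=e^{i\Psi}\hat v_1$, where $v_1$ is supported in $[R,\infty)$ and $\|v_1\|=\|f_+\|$.

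Fix a Schwartz probability density $J$ whose transform is supported in $[-1,1]$, and let $J_\omega(t)=\delta\omega J(\delta\omega t)$. Define
\[ A(\xi)=\int J_\omega(\xi-t)\exp\{i\Psi(t)+i\Psi'(t)(\xi-t)\}\,dt. \]
Since $|\Psi''|\leq C$, Taylor's formula gives $\varepsilon:=\sup|A-e^{i\Psi}|=O(\omega^{-2})$. For each $t$, the integrand is the transform of a function supported within $\delta\omega$ of $\Psi'(t)$. By \eqref{eq:delay}, this support lies in $[-(2/\pi+2\delta)\omega,\infty)$. Truncating the $t$-integral and using dominated convergence, we see that $A\hat v_1$ is the transform of a function supported in $[b+1,\infty)$. Consequently,
\[ \|f_+1_{(-\infty,b+1]}\|\leq\varepsilon\|f_+\|. \]
The mirror-image bound holds for $f_-=Kv_-$ with $v_-$ supported in $(-\infty,-R]$. Let $f=f_++f_-$ and $I=[-b-1,b+1]$. The triangle inequality gives
\[ \|f1_I\|\leq\varepsilon(\|f_+\|+\|f_-\|),\qquad2\|f1_{I^c}\|\geq(1-2\varepsilon)(\|f_+\|+\|f_-\|). \]
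For large $\omega$ we have $\varepsilon\leq\frac14$, and so $\|f1_I\|\leq4\varepsilon\|f1_{I^c}\|$ for every $f=Kv$ with $v$ supported in $\{|u|\geq R\}$.

Now let $k_0\in L^2(I)$. On these functions, $f1_{I^c}\mapsto\langle k_0,f\rangle$ is a well-defined linear functional of norm at most $4\varepsilon\|k_0\|$. Its Riesz representer $g_0\in L^2(I^c)$ satisfies $\|g_0\|\leq4\varepsilon\|k_0\|$, and $K(k_0-g_0)=0$ almost everywhere on $\{|u|\geq R\}$. Hence
\[ \|(k_0-g_0)*\phi\|_{L^2(|u|\geq R)}\leq2e^{-\omega^2/2}\|k_0\|. \]

It remains to pass to uniform bounds. Let $\rho_0(u)=\frac12$ and $\rho_1(u)=\frac12(\operatorname{sgn}u-u)$ on $[-1,1]$, both zero elsewhere, so that $k=\rho_0*k+\rho_1*k'$. Let $g_0$ and $g_1$ be the representers for $k$ and $k'$, and set $g=\rho_0*g_0+\rho_1*g_1$. This function is continuous and vanishes on $[-b,b]$. The Cauchy--Schwarz inequality gives both bounds in the lemma, the second for $|u|\geq R+1$, and $R+1\leq b+(2/\pi+\eta)\omega$ for large $\omega$. Since $k$ is odd, replacing $g$ by its odd part preserves all of these properties.\qed

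\section{Proof of Lemma~\ref{lem:dual}}
\label{A:dual}

On the upper half-plane, with the principal logarithm, define
\[ F_0(z)=\frac{z^2}2-\frac i\pi\Bigl\{z+\frac{1-z^2}2\log\frac{1+z}{1-z}\Bigr\}. \]
This function is analytic, is continuous up to the real axis, and equals $\frac12+O(1/|z|)$ at infinity. For real $\xi$, $\Re F_0(\xi)=\frac12\min(\xi^2,1)$. Its derivative is
\[ F_0'(z)=z-\frac i\pi\Bigl\{2-z\log\frac{1+z}{1-z}\Bigr\}, \]
so $F_0'(0)=-2i/\pi$ and $F_0'\in L^2(\RR)$. The function $E_0(z)=\Re\{F_0(z)-z^2/2\}$ is non-positive on the real axis, and its derivative in $\Im z$ tends to $-\infty$ as $z\to\pm1$. We can therefore fix $r\in(0,\frac12)$ such that
\begin{equation}
\label{eq:disc}
E_0(z)\leq-5\Im z\quad\text{and}\quad\Re F_0(z)\geq\tfrac14
\end{equation}
on the closed upper half-discs of radius $r$ about $\pm1$.

Let $\psi$ be a non-zero, smooth, even function with $0\leq\psi\leq1$, supported in $1-r/2\leq|t|\leq1-r/4$. For $v\in(0,1)$ and $\delta\geq0$, put
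\[ F_1(z)=\frac i\pi\int\frac{\psi(t)}{z-t}\,dt,\qquad F=(1-v)F_0+\delta F_1. \]
The real part of $F_1$ is the Poisson integral of $\psi$. The function $F$ is bounded, satisfies $F(-\bar z)=\overline{F(z)}$, and continues analytically to a neighborhood of the disc $|z|\leq\frac12$. Also $F(0)=0$ and $F'(0)=-iD$, where
\[ D=\frac2\pi(1-v)+\frac\delta\pi\int\frac{\psi(t)}{t^2}\,dt. \]

In the first case of the lemma, take $\delta=0$ and choose $v$ to give the required $D$. In the second, take $\delta\in(0,1/2000)$ so small that $\frac12(1-r/4)^2+\delta<\frac12$ and $\delta\Re F_1(z)\leq\Im z$ on the upper semicircles $|z\mp1|=r$. The latter is possible because these semicircles avoid the support of $\psi$. Then take $v$ so small that $D>2/\pi$, and call this value $c_0$. In both cases $\sup_\RR\Re F<\frac12$, and $E(z)=\Re\{F(z)-z^2/2\}$ satisfies
\begin{equation}
\label{eq:real}
E(\xi)\leq-v\xi^2/2+\delta\psi(\xi),\quad\xi\in\RR,
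\end{equation}
with equality on $[-\frac12,\frac12]$, where $\psi=0$.

Define $\nu$ through
\[ \hat\nu(\xi)=\frac{\exp\{\omega^2F(\xi/\omega)\}}{1-i\xi/\omega}. \]
This lies in the Hardy space $H^2$ of the upper half-plane, so by the Paley--Wiener theorem $\nu$ has a real density supported in $[0,\infty)$. Plancherel's identity and $\|\nu\|\leq C(\|\hat\nu\|_2+\|\hat\nu'\|_2)$, together with the same inequality for $f$, give
\[ \|\nu\|\leq C\omega^2e^{\omega^2\sup_\RR\Re F},\qquad\|f\|_1+\|yf(y)\|_2\leq C\omega^2e^{\delta\omega^2}. \]
This proves the assertions about $\|\nu\|$ and $\|f\|_1$.

By Fourier inversion,
\[ f(\omega u)=\frac\omega{2\pi}\int_\RR\exp\bigl[\omega^2\{F(z)-z^2/2-izu\}\bigr]\frac{dz}{1-iz}, \]
and the real part of the expression in braces is $E(z)+u\Im z$. In the second case, where $u\leq4$, replace the two segments $|z\mp1|\leq r$ by upper semicircles. On these, $E(z)+u\Im z\leq-v/4$ by \eqref{eq:disc}. Together with \eqref{eq:real}, this shows in both cases that the part of the integral outside $[-\frac12,\frac12]$ is exponentially small, uniformly for $\omega u\in\mathcal R$. On $[-\frac12,\frac12]$, the function $\Im F$ is odd and analytic, so
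\[ \hat f(\xi)=e^{-iD\omega\xi-v\xi^2/2}\bigl[1+O\{(|\xi|+|\xi|^3)/\omega\}\bigr],\quad|\xi|\leq\omega/2. \]
Therefore
\begin{equation}
\label{eq:local}
\sup_{y\in\mathcal R}|f(y)-\phi_v(y+D\omega)|\leq C/\omega.
\end{equation}

Now suppose that $|u+D|\geq\zeta$. Near the origin,
\[ E(z)+u\Im z=-v(\Re z)^2/2+(u+D)\Im z+O(|z|\,|\Im z|). \]
Replace a segment $[-r_0,r_0]$ by the semicircle on which $(u+D)\Im z\leq0$. If $r_0=r_0(\zeta)$ is small, the last display is bounded by a negative constant on this semicircle. Thus, for some $\rho>0$,
\[ |f(y)|\leq e^{-\rho\omega^2}\quad\text{for all }y\in\mathcal R\text{ with }|y+D\omega|\geq\zeta\omega. \]
In the first case, integrate this over $|y|\leq e^{\rho\omega^2/2}$, and bound the remaining integral by $Ce^{-\rho\omega^2/4}\|yf(y)\|_2$. In the second case, integrate it over $[-2\omega,4\omega]$, and use $\int_{-\infty}^{-2\omega}|f|\leq\|\nu\|\Phi(-2\omega)$. Either way, the tail integral is exponentially small. Combined with \eqref{eq:local}, this bounds the $L^1(\mathcal R)$ distance in the lemma by $2C\zeta+o(1)$. Since $C$ does not depend on $\zeta$, the distance tends to zero.\qed

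\section{Proof of Lemma~\ref{lem:rigid}}
\label{A:rigid}

Let $L=e^{o(\omega^2)}\geq1$ be a bound for $|h|$. The function $B=h*\phi$ is entire, with $|B(z)|\leq Le^{(\Im z)^2/2}$. Fix $u\geq2\omega$, and consider the upper and lower half-discs of radius $2\omega$ about $u$. At $u+it$ with $|t|\leq\omega/8$, the harmonic measure of the circular arc is $\frac4\pi\arctan\{|t|/(2\omega)\}\leq1/(4\pi)$. Since $\log|B|$ is subharmonic,
\[ \log|B(u+it)|\leq\Bigl\{-\frac12+\frac52\cdot\frac1{4\pi}+o(1)\Bigr\}\omega^2\leq-\omega^2/4. \]
The identity $h*\phi_{1/2}(u)=\pi^{-1/2}\int B(u+it)e^{-t^2}\,dt$ now gives
\[ |h*\phi_{1/2}(u)|\leq e^{-\omega^2/4}+CLe^{-\omega^2/128}\leq\delta:=e^{-\omega^2/200},\quad u\geq2\omega. \]

Put $\Gamma=\log m$ and $H=\Gamma*\phi_{1/2}$. Fix $y_0\geq4\omega$ and rescale $G$, which leaves $h$ unchanged, so that $H(y_0)=0$. Then $|H(y)|\leq\delta|y-y_0|$ for $y\geq2\omega$, and both $|H(y)|$ and $|\Gamma(y)|$ are at most $L(1+|y-y_0|)$ everywhere. The function $\Gamma(y)+y^2/2$ is a log-Laplace transform, hence convex, so Jensen's inequality gives $\Gamma\leq H+\frac14$. Thus
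\[ m(y)\leq2e^{\delta|y-y_0|},\quad y\geq2\omega. \]
Let $G_1$ be the restriction of $G$ to $[2\omega,\infty)$, and let $m_1=G_1*\phi$. Since $G([y,y+1])\leq m(y)/\phi(1)$, both $G_1([y,y+1])$ and $m_1(y)$ are at most $Ce^{\delta|y-y_0|}$ for all $y$. For $y\geq3\omega$, we also have
\[ 0\leq m(y)-m_1(y)\leq m(2\omega)e^{-(y-2\omega)^2/2}\leq\delta e^{\delta|y-y_0|}. \]

Completing the square in $\phi(y-y_0)\phi(y-u)$ yields
\[ \int\phi(y-y_0)\{m_1(y)-1\}\Gamma(y)\,dy=\int\phi_2(u-y_0)\,H\Bigl(\frac{u+y_0}2\Bigr)\{G_1(du)-du\}. \]
On the right, the range $u\geq0$ contributes $O(\delta)$, and the range $u<0$ contributes $O(Le^{-4\omega^2})$. On the left, the range $y<3\omega$ contributes $O(Le^{-\omega^2/3})$, and replacing $m_1$ by $m$ on the remaining range costs $O(L\delta)$. So, uniformly in $y_0$,
\[ \int_{3\omega}^\infty\phi(y-y_0)\{e^{\Gamma(y)}-1\}\Gamma(y)\,dy=O(L\delta). \]
Since $(e^\Gamma-1)\Gamma\geq\frac12\min(\Gamma^2,|\Gamma|)$, it follows that $\int_{y_0-1}^{y_0+1}|\Gamma|=O\{(L\delta)^{1/2}\}$.

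Finally, let $\sigma=\min\{|h(y_0)|,1\}$. Convexity gives $h'\geq-1$, so $h=\Gamma'$ keeps its sign and has magnitude at least $\sigma/2$ on an interval of length $\sigma/2$ with endpoint $y_0$. The integral of $|\Gamma|$ over this interval is at least $\sigma^3/32$. Hence $\sigma=O\{(L\delta)^{1/6}\}$, which is below $e^{-\omega^2/1500}$ for large $\omega$.\qed

\end{document}
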